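\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\essinf}{ess\,inf}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[Stability for all observation sets]{Stability of trigonometric approximation in $L^p$ for all observation sets: a criterion and three converses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be an LCA group, and let finite measures $\mu_n$ on its dual group converge to $\mu_0$ in the weak* sense. We ask when the $L^p(\mu_n)$-distance from $1$ to the span of the characters indexed by $S$ tends to the $L^p(\mu_0)$-distance for every $S\subseteq G\setminus\{0\}$. Frank and Klotz, extending a theorem of Rozanov, proved this if $\mu_n\ge c_n\mu_0$ and $c_n\to1$. For $1<p<\infty$ we replace their hypothesis by a weaker two-weight condition, which permits smoothing of $\mu_0$. For $G=\mathbb Z^m$ or $\mathbb R^m$, $1<p<\infty$, and every $\mu_0$ without atoms, convergence holds for all $S$ and all restrictions of the measures to Borel sets if and only if $\mu_n\to\mu_0$ in norm and $\mu_n\ge c\mu_0$ for some $c>0$ and all large $n$. Without passing to restrictions, we obtain necessary and sufficient conditions in two cases: for Muckenhoupt densities on the torus and $1<p<\infty$, and, for all $0<p<\infty$, for a residual set of probability measures $\mu_0$ on $\mathbb T^m$ or $\mathbb R^m$, provided that the $\mu_0$-singular parts of the $\mu_n$ tend to zero.
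\end{abstract}

\maketitle

\section{Introduction}

The linear predictor of a stationary process is computed from a spectral measure that is known only approximately. Kolmogorov asked whether a small error in this measure has only a small effect on the prediction, cf.~\cite{FK,Ro}. This paper concerns the approximations for which the answer is affirmative regardless of the set of observation points.

Let $G$ be a locally compact abelian (LCA) group with dual group $\Gamma$, and write $e_x$ for the character of $\Gamma$ given by $x\in G$. Measures are finite, non-negative, regular Borel measures. The letter $S$ stands for a non-empty subset of $G\setminus\{0\}$, and $\cT(S)$ for the linear span of $\{e_x:x\in S\}$. For $p\in(0,\infty)$ the prediction error is
\[
 d_p(\mu;S):=\inf\Big\{\int|1-\tau|^p\,d\mu:\tau\in\cT(S)\Big\}.
\]
Let $\mu_0,\mu_1,\dots$ be non-zero measures. We write $\mathrm w^*$-$\lim\mu_n=\mu_0$ if the integrals of all bounded continuous functions converge, and $\|\cdot\|$ for the total variation norm. Denote by $\phi_n$ the metric projection of $1$ onto the closure $[\cT(S)]_{\mu_n,p}$ of $\cT(S)$ in $L^p(\mu_n)$. It exists and is unique if $p>1$. As in \cite{FK}, we consider three forms of stability:
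\begin{itemize}
\item[(R1)] $\lim d_p(\mu_n;S)=d_p(\mu_0;S)$,
\item[(R2)] $\lim\int|1-\phi_n|^p\,d\mu_0=d_p(\mu_0;S)$,
\item[(R3)] $\lim\int|\phi_0-\phi_n|^p\,d\mu_0=0$.
\end{itemize}
The last two presuppose $\mu_0\ll\mu_n$ for large $n$. Throughout, we use the Lebesgue decomposition
\[
 d\mu_n=u_n\,d\mu_0+d\sigma_n,\qquad \sigma_n\perp\mu_0,\qquad c_n:=\essinf_{\mu_0}u_n .
\]
Thus $c_n$ is the largest number with $\mu_n\ge c_n\mu_0$.

Rozanov \cite{Ro} proved (R1) and (R2) for $G=\mathbb R$ and $p=2$, assuming $\mu_n\ge\mu_0$ and convergence in norm. The most general result for arbitrary $S$ known to us is the following extension by Frank and Klotz.

\begin{theorem}[{\cite[Thm.~3.10]{FK}}]\label{t:FK}
Let $\mathrm w^*$-$\lim\mu_n=\mu_0$ and $\liminf c_n\ge1$. Then, for every $S$, (R1) holds for all $p\in(0,\infty)$, (R2) holds whenever the projections exist, and (R3) holds for $p\in(1,\infty)$.
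\end{theorem}

Since $\|\mu_n-c_n\mu_0\|=\mu_n(\Gamma)-c_n\mu_0(\Gamma)$, these hypotheses force convergence in norm. They also forbid underestimating $\mu_0$ by a fixed factor, even on very small sets. Our aim is to find the conditions that should take their place. One of them is
\begin{equation}\tag{D}
 \lim\|\mu_n-\mu_0\|=0\quad\text{and}\quad\liminf c_n>0 .
\end{equation}

In Section 2 we introduce, for $p\in(1,\infty)$, a still weaker condition (W), which compares $\mu_n$ with a smoothed version of $\mu_0$. In Section 3 we show, on any LCA group, that (W) and weak* convergence imply (R1) for all $S$, together with convergence of the smoothed predictors. In particular, (D) implies (R1), (R2) and (R3) for $p\in(1,\infty)$. The remaining sections contain three converses, all for weak* convergent sequences.

Section 4 treats $G=\mathbb Z^m$, $p\in(1,\infty)$, and measures $\mu_0$ with a density in Muckenhoupt's class $A_p$. Here (W) is necessary and sufficient for (R1) to hold for all $S$. It can be tested by a single integral, and the convergence is then uniform in $S$, cf.~Theorem \ref{t:Ap}.

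Section 5 contains our main result, Theorem \ref{t:main}. Let $G=\mathbb Z^m$ or $\mathbb R^m$, let $p\in(1,\infty)$, and let $\mu_0$ be any measure without atoms. The hypotheses of Theorem \ref{t:FK} are preserved if all measures are restricted to a Borel set, that is, if the process is passed through an ideal filter. So that theorem yields (R1) for all $S$ and all such filters. We prove that this conclusion holds \emph{if and only if} (D) is satisfied.

In Section 6 we show that, on the same groups, the filters can be dispensed with for a residual set of probability measures $\mu_0$, provided that $\lim\sigma_n(\Gamma)=0$. In this situation (R1) for all $S$ is equivalent to (D) if $p>1$, and to the hypothesis of Theorem \ref{t:FK} if $p\le1$. We do not obtain a characterization without filters that is valid for every $\mu_0$.

Muckenhoupt's condition \cite{Mu} was used by Solev and Bulot \cite{SB} to study the stability of a construction of asymptotically optimal predictors. Stability of linear prediction is also the subject of \cite{Mo}, whose text was not available to us for comparison. The sources of individual techniques are named where they are used.

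\section{Windows and domination}

We shall repeatedly use \cite[Thm.~3.1]{FK}: if $\mathrm w^*$-$\lim\mu_n=\mu_0$, then
\begin{equation}\label{e:usc}
 \limsup d_p(\mu_n;S)\le d_p(\mu_0;S).
\end{equation}
Indeed, $d_p(\cdot\,;S)$ is an infimum of weak* continuous functions.

For $p>1$ let $q:=p/(p-1)$. A \emph{window} is a probability measure $\kappa$ on $\Gamma$. It defines the operator
\[
 (Kf)(\gamma):=\int f(\gamma+t)\,\kappa(dt).
\]
We have $K1=1$ and $K\cT(S)\subseteq\cT(S)$, because $Ke_x$ is a multiple of $e_x$. Moreover, $\int Kf\,d\mu_0=\int f\,d(\mu_0*\kappa)$ for Borel functions $f\ge0$. In the rest of this section $p\in(1,\infty)$.

\begin{definition}
The sequence $(\mu_n)$ satisfies condition (W) if, for all large $n$, there are windows $\kappa_n$ with $\mu_0*\kappa_n\ll\mu_n$ such that the functions
\[
 H_n:=K_n(h_n^{q-1}),\qquad\text{where } h_n:=\frac{d(\mu_0*\kappa_n)}{d\mu_n},
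\]
form a bounded sequence in $L^\infty(\mu_0)$ and tend to $1$ in measure $\mu_0$. Here $K_n$ is the operator defined by $\kappa_n$.
\end{definition}

\begin{lemma}\label{l:DW}
If $\lim\|\mu_n-\mu_0*\kappa_n\|=0$ and $\mu_n\ge c\,\mu_0*\kappa_n$ for some $c>0$ and all large $n$, then (W) holds. In particular, (D) implies (W) with $\kappa_n=\delta_0$.
\end{lemma}

\begin{proof}
We have $h_n\le1/c$, and $|t^q-t|\le C|t-1|$ on $[0,1/c]$ for some $C$. Hence $H_n\le c^{1-q}$ and
\[
 \int|H_n-1|\,d\mu_0\le\int|h_n^{q-1}-1|\,h_n\,d\mu_n\le C\|\mu_0*\kappa_n-\mu_n\|. \qedhere
\]
\end{proof}

The next inequality is a form of Schur's test.

\begin{lemma}\label{l:schur}
Let $d(\mu_0*\kappa)=h\,d\mu$ and $H:=K(h^{q-1})\in L^\infty(\mu_0)$. Then
\begin{equation}\label{e:schur}
 \int|Kf|^pH^{1-p}\,d\mu_0\le\int|f|^p\,d\mu,\qquad f\in L^p(\mu).
\end{equation}
Consequently, $K:L^p(\mu)\to L^p(\mu_0)$ has norm at most $\|H\|_\infty^{1/q}$ and maps $[\cT(S)]_{\mu,p}$ into $[\cT(S)]_{\mu_0,p}$.
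\end{lemma}

\begin{proof}
Since $h>0$ a.e.\ with respect to $\mu_0*\kappa$, for $\mu_0$-a.e.\ $\gamma$ we have $h(\gamma+\cdot)>0$ $\kappa$-a.e. For such $\gamma$ we get $H(\gamma)>0$, and H\"older's inequality gives $|Kf|^p\le K(|f|^p/h)\,H^{p-1}$. Divide by $H^{p-1}$ and integrate.
\end{proof}

\begin{lemma}\label{l:weak}
Assume (W), and let $\lim\int|f_n|^p\,d\mu_n=b<\infty$. Then $(K_nf_n)$ is bounded in $L^p(\mu_0)$. If a subsequence converges weakly to $f$, then $\int|f|^p\,d\mu_0\le b$. In case of equality this subsequence converges in norm.
\end{lemma}

\begin{proof}
Boundedness follows from Lemma \ref{l:schur}. Set $r_n:=\min(1,H_n^{-1/q})$. Both $r_n$ and $1/r_n$ are uniformly bounded and tend to $1$ in measure. So $r_ng\to g$ in $L^q(\mu_0)$ for every $g\in L^q(\mu_0)$, and $r_nK_nf_n\to f$ weakly along the subsequence. By \eqref{e:schur}, $\limsup\int|r_nK_nf_n|^p\,d\mu_0\le b$, which gives the inequality. In case of equality, $r_nK_nf_n\to f$ in norm by uniform convexity. Then
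\[
 K_nf_n-f=r_n^{-1}(r_nK_nf_n-f)+(r_n^{-1}-1)f\to0. \qedhere
\]
\end{proof}

\section{General results}

In this section $G$ is an arbitrary LCA group.

\begin{theorem}\label{t:suff}
Let $p\in(1,\infty)$ and $\mathrm w^*$-$\lim\mu_n=\mu_0$, and assume (W). Then, for every $S$, (R1) holds and
\begin{equation}\label{e:pred}
 \lim\int|\phi_0-K_n\phi_n|^p\,d\mu_0=0 .
\end{equation}
If also $\liminf c_n>0$, then (R2) and (R3) hold.
\end{theorem}

\begin{proof}
By \eqref{e:usc} and Lemmas \ref{l:schur} and \ref{l:weak}, every subsequence has a further subsequence along which $d_p(\mu_n;S)\to b\le d_p(\mu_0;S)$ and $K_n\phi_n$ converges weakly to some $\psi\in[\cT(S)]_{\mu_0,p}$. Lemma \ref{l:weak} with $f_n=1-\phi_n$ yields
\[
 d_p(\mu_0;S)\le\int|1-\psi|^p\,d\mu_0\le b\le d_p(\mu_0;S).
\]
Hence $b=d_p(\mu_0;S)$, $\psi=\phi_0$, and the convergence is in norm. This proves (R1) and \eqref{e:pred}.

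Let $\liminf c_n>0$. It suffices to prove (R3). If $d_p(\mu_0;S)=0$, then $\phi_0=1$ and $\int|1-\phi_n|^p\,d\mu_0\le d_p(\mu_n;S)/c_n\to0$. Otherwise fix $\varepsilon>0$. The spaces $L^p(\mu_n)$ are uniformly convex with a common modulus. So there is $\delta>0$ such that, for all $n\ge0$ and $\tau\in\cT(S)$,
\[
 \int|1-\tau|^p\,d\mu_n<(1+\delta)d_p(\mu_n;S)\ \Longrightarrow\ \int|\tau-\phi_n|^p\,d\mu_n\le\varepsilon\,d_p(\mu_n;S).
\]
Choose $\tau$ satisfying the left inequality for $n=0$. By weak* convergence and (R1), it satisfies it for all large $n$. Thus $\int|\tau-\phi_n|^p\,d\mu_0\le\varepsilon\,d_p(\mu_n;S)/c_n$ for $n=0$ and for all large $n$. Since $\varepsilon$ is arbitrary, (R3) follows.
\end{proof}

Lemma \ref{l:DW} now gives the following.

\begin{corollary}\label{c:D}
If $p\in(1,\infty)$, then (D) implies (R1), (R2) and (R3) for every $S$.
\end{corollary}

This is false for $p\le1$, cf.~Theorem \ref{t:Kr}. Smoothing, however, is admissible for all $p$.

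\begin{proposition}
Let $p\in(0,\infty)$ and $\mathrm w^*$-$\lim\mu_n=\mu_0$. If $\mu_n\ge a_n\,\mu_0*\kappa_n$ with windows $\kappa_n$ and $\liminf a_n\ge1$, then (R1) holds for every $S$.
\end{proposition}

\begin{proof}
The space $\cT(S)$ is translation invariant, so $\int|1-\tau(\cdot+t)|^p\,d\mu_0\ge d_p(\mu_0;S)$ for all $\tau\in\cT(S)$ and $t\in\Gamma$. Integration with respect to $\kappa_n$ gives $d_p(\mu_n;S)\ge a_nd_p(\mu_0;S)$. Now use \eqref{e:usc}.
\end{proof}

\begin{example}
Let $G=\mathbb Z$ and let $\kappa_n$ be given by the Fej\'er kernel. Then $\mu_n:=\mu_0*\kappa_n$ is the expected periodogram of a weakly stationary sequence with spectral measure $\mu_0$. If $\mu_0$ is not absolutely continuous, then $c_n=0$ and Theorem \ref{t:FK} does not apply. Nevertheless, for every $\mu_0$ and $S$, (R1) holds for all $p\in(0,\infty)$ and \eqref{e:pred} holds for $p\in(1,\infty)$.
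\end{example}

\section{Muckenhoupt densities}

Let $G=\mathbb Z^m$, let $\lambda$ be the normalized Haar measure of $\Gamma=\mathbb T^m$, and let $p\in(1,\infty)$. Denote by $w_n$ the density of the $\lambda$-absolutely continuous part of $\mu_n$, and set $v_n:=w_n^{1-q}$. The formula of Kolmogorov and Weron, cf.~\cite[Section 4]{FK}, states that
\begin{equation}\label{e:KW}
 d_p(\mu_n;G\setminus\{0\})=\Big(\int v_n\,d\lambda\Big)^{1-p},
\end{equation}
where the right side is $0$ if the integral diverges. Write $\langle f\rangle_Q$ for the $\lambda$-average of $f$ over $Q$. The weight $w_0$ belongs to $A_p$ if it is positive a.e.\ and $[w_0]:=\sup_Q\langle w_0\rangle_Q\langle v_0\rangle_Q^{p-1}<\infty$, where $Q$ runs through all cubes.

\begin{theorem}\label{t:Ap}
Let $d\mu_0=w_0\,d\lambda$ with $w_0\in A_p$, and let $\mathrm w^*$-$\lim\mu_n=\mu_0$. The following are equivalent:
\begin{itemize}
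\item[(i)] (R1) holds for every $S$;
\item[(ii)] $\lim\int w_n^{1-q}\,d\lambda=\int w_0^{1-q}\,d\lambda$;
\item[(iii)] (W) holds;
\item[(iv)] $\lim_{n\to\infty}\,\sup_S|d_p(\mu_n;S)-d_p(\mu_0;S)|=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iv) implies (i), and (i) implies (ii) by \eqref{e:KW}.

(ii) $\to$ (iii). Apply \eqref{e:usc} and \eqref{e:KW} to the measures $(\mu_n+\mu_0)/2$. Together with (ii), this shows that the non-negative functions
\[
 \tfrac12w_n^{1-q}+\tfrac12w_0^{1-q}-\big(\tfrac12(w_n+w_0)\big)^{1-q}
\]
tend to $0$ in $L^1(\lambda)$. As a function of $w_n$, this expression is strictly decreasing to the left of $w_0$ and strictly increasing to the right. Hence every subsequence has a further subsequence with $w_n\to w_0$ a.e. By (ii) and Scheff\'e's lemma, $v_n\to v_0$ in $L^1(\lambda)$.

For small $r>0$ let $\kappa^r$ be the uniform distribution on the cube with centre $0$ and side $r$, and let $K^r$ be its operator. Then $\mu_0*\kappa^r$ has the bounded density $K^rw_0$. For large $n$ we have $w_n>0$ a.e., so $\mu_0*\kappa^r\ll\mu_n$, and the function $H$ belonging to $\mu_n$ and $\kappa^r$ is
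\[
 H_n^r=K^r\big((K^rw_0)^{q-1}v_n\big).
\]
For fixed $r$ we have $H_n^r\to H_0^r$ uniformly. Let $Q$ be the cube with centre $\gamma$ and side $2r$. On the concentric cube of side $r$,
\[
 K^rw_0\le2^m\langle w_0\rangle_Q,\qquad|K^rw_0-w_0(\gamma)|\le2^m\langle|w_0-w_0(\gamma)|\rangle_Q .
\]
The first inequality gives $H_0^r\le2^{mq}[w_0]^{q-1}$. The second gives $H_0^r(\gamma)\to1$ as $r\to0$ for a.e.\ $\gamma$, by Lebesgue's differentiation theorem. Therefore (W) holds with $\kappa_n=\kappa^{r_n}$ if $r_n\to0$ sufficiently slowly.

(iii) $\to$ (iv). Since $v_0\in L^1(\lambda)$, the space $L^p(\mu_0)$ embeds continuously in $L^1(\lambda)$. We first note that a function $\psi\in L^p(\mu_0)$ whose Fourier coefficients vanish off $S$ belongs to $[\cT(S)]_{\mu_0,p}$. Indeed, by Lemma \ref{l:schur} and the bound for $H_0^r$, the $K^r$ are uniformly bounded on $L^p(\mu_0)$. Continuous functions being dense, $K^r\psi\to\psi$. Each $K^r\psi$ is continuous and is the uniform limit of its Fej\'er means, which lie in $\cT(S)$.

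Suppose that $|d_p(\mu_n;S_n)-d_p(\mu_0;S_n)|\ge\varepsilon>0$ along a subsequence. We may assume that $1_{S_n}\to1_S$ pointwise and $d_p(\mu_n;S_n)\to b$. Here $S$ may be empty, with $\cT(\emptyset)=\{0\}$. Every $\tau\in\cT(S)$ lies in $\cT(S_n)$ for large $n$, so $b\le d_p(\mu_0;S)$. Choose $\tau_n\in\cT(S_n)$ with $\int|1-\tau_n|^p\,d\mu_n\to b$. By Lemma \ref{l:weak}, $(K_n\tau_n)$ has a weak subsequential limit $\psi$ with $\int|1-\psi|^p\,d\mu_0\le b$. The Fourier coefficients of $\psi$ vanish off $S$, hence $b=d_p(\mu_0;S)$. The same argument applies to the constant sequence $(\mu_0)$ and gives $d_p(\mu_0;S_n)\to d_p(\mu_0;S)$, a contradiction.
\end{proof}

\begin{example}\label{x:Ap}
On $\Gamma=[0,2\pi)$ let $\mu_0=\lambda$ and $d\mu_n=(n^{-a}1_{[0,1/n)}+1_{[1/n,2\pi)})\,d\lambda$, $a>0$. Then (R1) holds for every $S$ if and only if $a<p-1$. As $c_n\to0$, condition (W) is strictly weaker than (D), even for sequences converging in norm.
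\end{example}

\section{Measures without atoms}

From now on $G=\mathbb Z^m$ or $G=\mathbb R^m$. For a Borel set $E$ write $\mu|_E:=\mu(E\cap\cdot)$.

\begin{theorem}\label{t:main}
Let $p\in(1,\infty)$, let $\mu_0$ have no atoms, and let $\mathrm w^*$-$\lim\mu_n=\mu_0$. The following are equivalent:
\begin{itemize}
\item[(i)] (R1) holds for the measures $\mu_n|_E$, for every $S$ and every Borel set $E$ with $\mu_0(E)>0$;
\item[(ii)] (R1), (R2) and (R3) hold for the measures $\mu_n|_E$, for all such $S$ and $E$;
\item[(iii)] (D) holds.
\end{itemize}
If (D) fails, then (i) is violated by sets $E$ with $\mu_0(\Gamma\setminus E)$ arbitrarily small.
\end{theorem}

Example \ref{x:Ap} shows that $E=\Gamma$ alone does not suffice in (i). The assumption on atoms cannot be dropped either: for a Dirac measure all prediction errors vanish, and Dirac measures at $\gamma_n\to\gamma_0$, $\gamma_n\ne\gamma_0$, violate (D).

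The proof needs three lemmas. We assume that $\mu_0$ is a probability measure without atoms, and fix a Borel set $\Gamma_0$ with $\mu_0(\Gamma_0)=1$ and $\sigma_n(\Gamma_0)=0$ for all $n$. The letter $Y$ denotes a finite-dimensional space of bounded Borel functions, and
\[
 \Delta(E,Y):=\inf_{y\in Y}\int_E|1-y|^p\,d\mu_0\le1 .
\]
If $p>1$ and $\Delta(E,Y)>0$, the Hahn--Banach theorem provides $g\in L^q(\mu_0)$, vanishing off $E$, with
\begin{equation}\label{e:dual}
 \int g\,d\mu_0=1,\qquad\int yg\,d\mu_0=0\ \ (y\in Y),\qquad\|g\|_q^{-p}=\Delta(E,Y).
\end{equation}
Conversely, for $g$ vanishing off $E$, the first two relations imply $\Delta(E,Y)\ge\|g\|_q^{-p}$ by H\"older's inequality.

The first lemma is a variant of \cite[Lemma 6.1]{FK}.

\begin{lemma}\label{l:fin}
Let $p\in(0,\infty)$, and let $L$ be a finite-dimensional linear space. For $i\ge0$ let $Q_i(f):=\int|\Lambda_if|^p\,d\nu_i$, where $\Lambda_i:L\to L^p(\nu_i)$ is linear. If $Q_i\to Q_0$ pointwise and $Q_0>0$ on $L\setminus\{0\}$, then $\inf_AQ_i\to\inf_AQ_0$ for every non-empty $A\subseteq L$.
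\end{lemma}

\begin{proof}
The functionals $Q_i^{1/\max(1,p)}$ are subadditive, absolutely homogeneous of order $\min(1,p)$, and uniformly bounded on a basis. So they are equicontinuous, and the convergence is uniform on the unit sphere of $L$. By homogeneity, $Q_i/Q_0\to1$ uniformly on $L\setminus\{0\}$.
\end{proof}

The second lemma supplies functions that help to approximate $1$ with respect to $\mu_n$, but hardly at all with respect to $\mu_0$. The case $p\le1$ is included for use in Section 6.

\begin{lemma}\label{l:test}
Let $\mathrm w^*$-$\lim\mu_n=\mu_0$. Suppose that either $p>1$ and (D) fails, or $p\le1$ and $\liminf c_n<1$. Then there are $\theta\in(0,1)$, a space $Y_0$ with $\Delta(\Gamma,Y_0)=1$, and decreasing Borel sets $C_l\subseteq\Gamma_0$ with $\mu_0(C_l)\to0$, having the following property. If $Y\supseteq Y_0$, if $E$ contains some $C_l$, and if $\Delta(E,Y)>a>0$, then for infinitely many $n$ there is a simple function $v$ with
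\begin{equation}\label{e:test}
 \Delta(E,Y+\mathbb Cv)>a,\qquad\int|1-v|^pu_n\,d\mu_0<\theta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $p>1$ and $\|\mu_n-\mu_0\|\not\to0$.} Set $C_l:=\emptyset$ and $A_n:=\Gamma_0\cap\{u_n<1\}$. Then
\[
 \|\mu_n-\mu_0\|=2\big(\mu_0(A_n)-\mu_n(A_n)\big)+\mu_n(\Gamma)-1 .
\]
So $\mu_0(A_n)-\mu_n(A_n)\ge\eta>0$ along a subsequence. Let $f_n:=s(\mu_0(A_n)-1_{A_n})$ with $0<s\le\frac12$. There is $C$ such that $(1-t)^p\le1-pt+Ct^2$ for $|t|\le\frac12$. Hence, along the subsequence,
\[
 \limsup\int|1-f_n|^p\,d\mu_n\le1-ps\eta+Cs^2 .
\]
Fix $s$ so that the right side is less than $1$, and take $\theta<1$ larger than it. Passing to a further subsequence, let $f_n\to f$ weak* in $L^\infty(\mu_0)$, and set $Y_0:=\mathbb Cf$. Since $\int f\,d\mu_0=0$, we have $\Delta(\Gamma,Y_0)=1$.

Given $E$ and $Y$, take $g$ as in \eqref{e:dual}. Then $\alpha_n:=\int f_ng\,d\mu_0\to\int fg\,d\mu_0=0$. The function $v:=f_n-\alpha_n$ is annihilated by $g$, so $\Delta(E,Y+\mathbb Cv)=\Delta(E,Y)$. Thus \eqref{e:test} holds for large $n$ in the subsequence.

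\emph{Case 2: all other cases.} Let $c:=\liminf c_n$. Then $c=0$ if $p>1$, and $c<1$ if $p\le1$. Choose $B_n\subseteq\Gamma_0$ with $0<\mu_0(B_n)<2^{-n}$ and $u_n\le c_n+1/n$ on $B_n$. Set $C_l:=\bigcup_{n\ge l}B_n$ and $Y_0:=\{0\}$, and take any $\theta\in(c,1)$.

Let $s_n:=\mu_0(B_n)^{-1/p}1_{B_n}$. For bounded $y$ and $\alpha\in\mathbb C$ we have $\int_E|y+\alpha s_n|^p\,d\mu_0\to\int_E|y|^p\,d\mu_0+|\alpha|^p$. Apply Lemma \ref{l:fin} on $Z\times\mathbb C$, where $Z$ is the image of $Y+\mathbb C1$ in $L^\infty(\mu_0|_E)$. For $t>0$ we obtain
\[
 \lim\Delta\big(E,Y+\mathbb C(1-ts_n)\big)=\inf_{\alpha\in\mathbb C}\big(|1-\alpha|^p\Delta(E,Y)+|\alpha|^pt^p\big).
\]
If $p>1$, fix $t$ so large that the right side exceeds $a$. If $p\le1$, take $t=1$; then the right side equals $\Delta(E,Y)$. For $v:=1-ts_n$ we have $\int|1-v|^pu_n\,d\mu_0\le t^p(c_n+1/n)$, which is less than $\theta$ for infinitely many $n$.
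\end{proof}

The third lemma is the central step. After a small set of frequencies is deleted, a prescribed simple function can be imitated by characters whose span brings almost no other information about $1$.

\begin{lemma}\label{l:real}
Let $p\in(1,\infty)$ and $\Delta(E,Y)>0$. Let $v\in Y$ be simple, $0\le u\in L^1(\mu_0)$, and $\varepsilon>0$. Then there are a Borel set $E'\subseteq E$, a finite set $X\subseteq G$, and $\tau\in\cT(X)$ such that
\[
 \Delta(E',Y+\cT(X))>\Delta(E,Y)-\varepsilon,\qquad\int_{E'}|v-\tau|^pu\,d\mu_0<\varepsilon .
\]
\end{lemma}

\begin{proof}
We first solve the problem on $E\times\mathbb T^3$, where $\mathbb T$ is the unit circle. Let $\nu$ be the product of $\mu_0|_E$ and normalized Haar measure, and denote the points by $(\gamma,z_0,z_1,z_2)$.

\emph{Step 1: the retained set.} By scaling we may assume $|v|\le2$, so that $v=\zeta_1+\zeta_2$ with unimodular simple functions $\zeta_1,\zeta_2$. Fix $\eta\in(0,1)$ with $(1+\eta)^{1-p}\Delta(E,Y)>\Delta(E,Y)-\varepsilon$. For $\delta\in(0,1)$ let $J$ and $I$ be arcs centred at $1$, of normalized lengths $\delta$ and $|I|=\eta\delta^{2(q-1)}$. Define
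\[
 k(\gamma,\cdot):=\frac1{2\delta^2}\big(1_{\zeta_1(\gamma)J\times\zeta_2(\gamma)J}+1_{\zeta_2(\gamma)J\times\zeta_1(\gamma)J}\big).
\]
This is a probability density in $(z_1,z_2)$, it is bounded by $\delta^{-2}$, and
\begin{equation}\label{e:mean}
 \int z_1k\,dz_1dz_2=\int z_2k\,dz_1dz_2=\beta v(\gamma),\qquad\beta:=\frac1{2\delta}\int_Jz\,dz .
\end{equation}
Set $\Omega:=\{z_0\notin I\}\cup\{k>0\}\subseteq E\times\mathbb T^3$.

\emph{Step 2: approximation of $v$.} Let $P:=1_I/|I|$ and
\[
 F:=v(\gamma)(1-P(z_0))+(z_1+z_2)P(z_0).
\]
Then $v-F=(v-z_1-z_2)P(z_0)$. For each $\gamma$ the set $\{k(\gamma,\cdot)>0\}$ has measure at most $2\delta^2$, and $|v-z_1-z_2|\le2\pi\delta$ on it. Therefore
\[
 \int_\Omega|v-F|^pu\,d\nu\le2\delta^2(2\pi\delta)^p|I|^{1-p}\|u\|_1=2(2\pi\delta)^p\eta^{1-p}\|u\|_1 .
\]
Fix $\delta$ so that this is less than $\varepsilon$. In the definition of $F$, replace $P$ by a Fej\'er mean of some degree $M$, and then replace $v$ by an element of $\cT(X_0)$, with $X_0\subseteq G$ finite, that is close to $v$ in $L^p(u\,d\mu_0)$. If the approximations are good enough, the resulting function $F'$ still satisfies $\int_\Omega|v-F'|^pu\,d\nu<\varepsilon$. Since $P$ has mean $1$, $F'$ belongs to
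\[
 V:=\operatorname{span}\big(\{e_xz_0^j:x\in X_0,\ 0<|j|\le M\}\cup\{z_1z_0^j,\ z_2z_0^j:|j|\le M\}\big).
\]

\emph{Step 3: a lower bound.} Take $g$ as in \eqref{e:dual}. Let $\tilde g:=g$ for $z_0\notin I$ and $\tilde g:=gk$ for $z_0\in I$. This function vanishes off $\Omega$, and $\int\tilde g\,dz_1dz_2=g(\gamma)$. Hence it has integral $1$ and annihilates $Y$ and all $e_xz_0^j$, $j\ne0$. It annihilates $z_1z_0^j$ and $z_2z_0^j$ by \eqref{e:mean}, because $\int vg\,d\mu_0=0$. Finally,
\[
 \int|\tilde g|^q\,d\nu\le(1+|I|\delta^{2(1-q)})\|g\|_q^q=(1+\eta)\|g\|_q^q .
\]
H\"older's inequality gives
\begin{equation}\label{e:model}
 \inf_{f\in Y+V}\int_\Omega|1-f|^p\,d\nu\ge(1+\eta)^{1-p}\Delta(E,Y)>\Delta(E,Y)-\varepsilon .
\end{equation}

\emph{Step 4: return to $\Gamma$.} Let $\varphi\in L^1(\mu_0)$ and $(j_0,j_1,j_2)\in\mathbb Z^3\setminus\{0\}$. The map $\gamma\mapsto(j_0\gamma,j_1\gamma,j_2\gamma)$ has finite fibres, so the image of $\varphi\,d\mu_0$ under it has no atoms. By Wiener's theorem \cite[Section 5.6]{Ru}, the function
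\[
 (x_0,x_1,x_2)\mapsto\Big|\int e_{x_0}^{j_0}e_{x_1}^{j_1}e_{x_2}^{j_2}\varphi\,d\mu_0\Big|^2
\]
has mean value $0$ on $G^3$. So any finitely many such functions are simultaneously small at some point. As $L^1(\mu_0)$ is separable, there is a sequence of triples of characters $\xi_i:\Gamma\to\mathbb T^3$ along which all these integrals tend to $0$. As in Weyl's criterion, it follows that
\begin{equation}\label{e:weyl}
 \int R(\xi_i)\varphi\,d\mu_0\to\int R\,dz\int\varphi\,d\mu_0
\end{equation}
for all Riemann integrable $R$ on $\mathbb T^3$ and all $\varphi\in L^1(\mu_0)$.

Let $E_i:=\{\gamma\in E:(\gamma,\xi_i(\gamma))\in\Omega\}$. Regard $L:=\mathbb C1+Y+V$ as a space of trigonometric polynomials on $\mathbb T^3$ with coefficients in $L^\infty(\mu_0|_E)$. For $f\in L$, approximation of the coefficients by simple functions shows that $|f|^p1_\Omega$ is a uniform limit of finite sums of functions $1_A(\gamma)R(z)$ with $R$ Riemann integrable. Hence \eqref{e:weyl} yields
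\begin{equation}\label{e:transfer}
 \int_{E_i}|f(\cdot,\xi_i)|^p\varphi\,d\mu_0\to\int_\Omega|f|^p\varphi\,d\nu .
\end{equation}
For $\varphi=1$ the limit is positive unless $f=0$, since $\Omega\supseteq\{z_0\notin I\}$. The substitution $z=\xi_i$ maps $Y+V$ onto $Y+\cT(X_i)$ for a finite set $X_i\subseteq G$. By Lemma \ref{l:fin}, $\Delta(E_i,Y+\cT(X_i))$ tends to the infimum in \eqref{e:model}. Using also \eqref{e:transfer} with $f=v-F'$ and $\varphi=u$, we see that $E':=E_i$, $X:=X_i$ and $\tau:=F'(\cdot,\xi_i)$ have the required properties for large $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Condition (D) is inherited by restrictions, so (iii) implies (ii) by Corollary \ref{c:D}. Clearly (ii) implies (i).

Suppose that (D) fails. Take $\theta$, $Y_0$ and $(C_l)$ from Lemma \ref{l:test}, fix $a\in(\theta,1)$, and set $E_0:=\Gamma_0$. We construct decreasing sets $E_k$, each containing some $C_l$, and increasing spaces $Y_k$ with $\Delta(E_k,Y_k)>a$.

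Given $E_{k-1}$ and $Y_{k-1}$, choose $n_k\ge k$ and $v$ satisfying \eqref{e:test}. Apply Lemma \ref{l:real} to $E_{k-1}$, $Y_{k-1}+\mathbb Cv$ and $u=u_{n_k}$, with small $\varepsilon$. We get $E'\subseteq E_{k-1}$, a finite set $X_k$ and $\tau_k\in\cT(X_k)$ such that, with $Y_k:=Y_{k-1}+\mathbb Cv+\cT(X_k)$,
\[
 \Delta(E',Y_k)>a,\qquad\int_{E'}|1-\tau_k|^pu_{n_k}\,d\mu_0<\theta .
\]
For large $l$ the set $E_k:=E'\cup C_l$ is contained in $E_{k-1}$ and satisfies both inequalities in place of $E'$. This completes the step.

Let $E:=\bigcap_kE_k$ and $S:=\bigcup_kX_k$. Every $\tau\in\cT(S)$ lies in $Y_k$ for large $k$, so
\[
 \int_E|1-\tau|^p\,d\mu_0=\lim_k\int_{E_k}|1-\tau|^p\,d\mu_0\ge a .
\]
Thus $0\notin S$ and $\mu_0(E)\ge d_p(\mu_0|_E;S)\ge a$. On the other hand, $E\subseteq E_k\subseteq\Gamma_0$ gives $d_p(\mu_{n_k}|_E;S)<\theta$ for all $k$. So (i) fails. Since $a$ can be taken arbitrarily close to $1$, the last assertion follows too.
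\end{proof}

\section{Kronecker measures}

We call a probability measure $\mu$ on $\Gamma$ a \emph{Kronecker measure} if it has no atoms and the characters are dense, in the metric of $L^1(\mu)$, in the group $\mathcal U(\mu)$ of unimodular measurable functions.

These measures form a residual subset of the Polish space of probability measures with the weak* topology. This is a standard category argument, cf.~\cite{Ka}. Let $(\varphi_j)$ be dense in the real space $C_0(\Gamma)$. The sets $\{\mu:\inf_x\int|e_x-\exp(\mathrm i\varphi_j)|\,d\mu<1/k\}$ are open. By Kronecker's theorem \cite[Section 5.1]{Ru} they contain all probability measures on finite sets without non-trivial integer relations, so they are dense. Moreover, the measures with an atom of mass at least $1/k$ form a closed nowhere dense set.

\begin{theorem}\label{t:Kr}
Let $\mu_0$ be a Kronecker measure, $\mathrm w^*$-$\lim\mu_n=\mu_0$, and $\lim\sigma_n(\Gamma)=0$.
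\begin{itemize}
\item[(i)] For $p\in(1,\infty)$, (R1) holds for every $S$ if and only if (D) holds.
\item[(ii)] For $p\in(0,1]$, (R1) holds for every $S$ if and only if $\liminf c_n\ge1$.
\end{itemize}
\end{theorem}

Every sequence converging to $\mu_0$ in norm satisfies the two convergence assumptions. Since no frequencies may be deleted now, the polynomials must also be controlled with respect to $\sigma_n$.

Fix $n$ and let $\rho:=\mu_0+\mu_n$. The measures $\rho$ and $\mu_0$ are equivalent on $\Gamma_0$. Call $\chi\in L^\infty(\rho)$ \emph{admissible} if there are $x_i\in G$ with
\begin{equation}\label{e:adm}
 e_{x_i}\to\chi\ \text{weak* in }L^\infty(\rho),\qquad e_{x_i}^k\to\chi^k\ \text{weak* in }L^\infty(\mu_0)\ \text{for all }k\ge1 .
\end{equation}
The unit balls of these spaces are weak* compact and metrizable, and multiplication is separately continuous. Taking iterated limits, we see that products of admissible functions are admissible. So are their complex conjugates.

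Every simple function $b$ with $|b|<1$ agrees on $\Gamma_0$ with an admissible function. Indeed, take $z\in\mathcal U(\mu_0)$ uniformly distributed on $\mathbb T$ and set $\xi_i:=(b+z^i)/(1+\bar bz^i)$. The powers of $z$ are orthonormal, so expansion in a power series gives $\xi_i^k\to b^k$ weak*. It remains to approximate $\xi_i$ by characters and pass to a subsequence.

The random step functions in the next proof are modelled on the Riesz product method of Drury \cite{Dr} and Varopoulos \cite{Va}. The homomorphism $\pi$ occurring there is a unitary representation of the kind classified by Solecki \cite{So}, but we do not need that classification.

\begin{lemma}\label{l:sep}
Let $\mathcal C$ be the set of admissible functions that are constant on $\Gamma_0$. For $r\in[1,\infty)$, the function $1_{\Gamma_0}$ lies in the closed linear span of $\mathcal C$ in $L^r(\rho)$.
\end{lemma}

\begin{proof}
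Let $(\chi_j)$ be a sequence in $\mathcal C$ that is dense in $\mathcal C$ for the metric of $L^2(\rho)$. Let $\zeta_j$ be the value of $\chi_j$ on $\Gamma_0$, and set $A:=\bigcap_j\{\chi_j=\zeta_j\}\supseteq\Gamma_0$. Every $\chi\in\mathcal C$ is constant on $A$. The span of $\mathcal C$ is a self-adjoint algebra containing $1$. So it contains the functions $\prod_{j\le l}(1-|\chi_j-\zeta_j|^2/4)^l$, which tend boundedly to $1_A$. It remains to show that $\rho(A\setminus\Gamma_0)=0$.

Otherwise let $\sigma$ be the normalized restriction of $\rho$ to $A\setminus\Gamma_0$. For a sequence $(\xi_i)$ of characters and a constant $\zeta$, consider the condition
\begin{equation}\label{e:const}
 \xi_i^k\to\zeta^k\ \text{weak* in }L^\infty(\mu_0)\ \text{for all }k\ge1 .
\end{equation}
It implies $\int\xi_i\,d\sigma\to\zeta$, because every weak* cluster point of $(\xi_i)$ in $L^\infty(\rho)$ belongs to $\mathcal C$ and equals $\zeta$ on $A$. In particular, characters tending to $1$ in $\mathcal U(\mu_0)$ tend to $1$ in $\mathcal U(\sigma)$. Hence the map $e_x\mapsto e_x$ is well defined and extends to a continuous homomorphism $\pi:\mathcal U(\mu_0)\to\mathcal U(\sigma)$. By approximation with characters, \eqref{e:const} implies $\int\pi(\xi_i)\,d\sigma\to\zeta$ for every sequence in $\mathcal U(\mu_0)$. In particular, $\pi(\zeta)=\zeta$ for $\zeta\in\mathbb T$.

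For a Borel set $B$ and $z\in\mathbb T$ let $\pi_z:=\pi(z1_B+1_{\Gamma\setminus B})$. The Fourier coefficients $f_k\in L^2(\sigma)$ of the continuous homomorphism $z\mapsto\pi_z$ satisfy $\pi_zf_k=z^kf_k$, and they do not all vanish on a set of positive measure. Thus $\pi_z=z^{N_B}$ for an integer-valued measurable function $N_B$. The map $B\mapsto N_B$ is finitely additive, and $N_\Gamma=1$.

We claim that $N_B\in\{0,1\}$ $\sigma$-a.e. For each $i$ take a finite partition $(B_{ij})_j$ refining $\{B,\Gamma\setminus B\}$, with $\mu_0(B_{ij})\le2^{-i}$. Let $z_{ij}$ be independent random points of $\mathbb T$, distributed according to the Poisson kernel at $1/2$, so that $\mathbb Ez_{ij}^k=2^{-|k|}$. Set $\xi_i:=\sum_jz_{ij}1_{B_{ij}}$. For bounded $\varphi$ and $k\ge1$, the variable $\int\xi_i^k\varphi\,d\mu_0$ has mean $2^{-k}\int\varphi\,d\mu_0$ and variance at most $2^{-i}\|\varphi\|_\infty^2$. By separability of $L^1(\mu_0)$, \eqref{e:const} holds almost surely with $\zeta=1/2$. Since $\pi(\xi_i)=\prod_jz_{ij}^{N_{B_{ij}}}$, taking expectations gives
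\[
 \frac12=\lim_i\int2^{-\sum_j|N_{B_{ij}}|}\,d\sigma\le\int2^{-|N_B|-|1-N_B|}\,d\sigma .
\]
The last integrand is at most $1/2$, with equality only where $N_B\in\{0,1\}$. This proves the claim.

The set function $\sigma'(B):=\int N_B\,d\sigma$ is non-negative and finitely additive. As $\pi(1-2\cdot1_B)=1-2N_B$, continuity of $\pi$ shows that $\sigma'(B)\to0$ when $\mu_0(B)\to0$. So $\sigma'$ is a measure and $\sigma'\ll\mu_0$. For a simple unimodular function $\xi=\sum_jz_j1_{B_j}$, with $(B_j)$ a partition, we have $\pi(\xi)=\sum_jz_jN_{B_j}$. Hence $\int\pi(\xi)\,d\sigma=\int\xi\,d\sigma'$, and by continuity this holds on all of $\mathcal U(\mu_0)$. Taking $\xi=e_x$, we find that $\sigma$ and $\sigma'$ have the same Fourier transform. Thus $\sigma=\sigma'\ll\mu_0$, which contradicts $\sigma(\Gamma_0)=0$.
\end{proof}

\begin{lemma}\label{l:realK}
Let $p\in(0,\infty)$, let $v\in Y$ be simple, and let $\varepsilon>0$. There are a finite set $X\subseteq G$ and $\tau\in\cT(X)$ such that
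\[
 \Delta(\Gamma,Y+\cT(X))>\Delta(\Gamma,Y)-\varepsilon,\qquad\int|v1_{\Gamma_0}-\tau|^p\,d\mu_n<\varepsilon .
\]
\end{lemma}

\begin{proof}
We may assume $|v|<1$. Let $r:=\max(1,p)$, and let $\chi_v$ be admissible and equal to $v$ on $\Gamma_0$. By Lemma \ref{l:sep}, $v1_{\Gamma_0}=\chi_v1_{\Gamma_0}$ can be approximated in $L^r(\rho)$ by linear combinations of elements of $\chi_v\mathcal C$. Each such element $\chi$ is admissible and agrees on $\Gamma_0$ with a multiple $b\in Y$ of $v$, where $|b|<1$. Finitely many of them can be treated in turn, enlarging $Y$ each time. So it suffices to approximate one such $\chi$ in $L^r(\rho)$ from a space $\cT(X)$ that lowers $\Delta$ arbitrarily little.

Take $(x_i)$ as in \eqref{e:adm}. Let $\omega_w$ be the harmonic measure on $\mathbb T$ at a point $w$ of the open unit disc, so that $\int z^k\,\omega_w(dz)=w^k$ for $k\ge0$. By the Weierstrass theorem and \eqref{e:adm}, for bounded $y$ and $\alpha\in\mathbb C$,
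\[
 \int|y+\alpha e_{x_i}|^p\,d\mu_0\to\iint|y(\gamma)+\alpha z|^p\,\omega_{b(\gamma)}(dz)\,\mu_0(d\gamma).
\]
The limit is positive unless $\alpha=0$ and $y=0$ a.e. By subharmonicity it is at least $\int|y+\alpha b|^p\,d\mu_0$. Since $b\in Y$, Lemma \ref{l:fin} gives
\[
 \lim_i\Delta(\Gamma,Y'+\mathbb Ce_{x_i})=\Delta(\Gamma,Y')
\]
for every finite-dimensional $Y'\supseteq Y$. We can therefore adjoin to $Y$, one by one, the terms of a subsequence of $(e_{x_i})$, with arbitrarily small total decrease of $\Delta$. The subsequence converges weakly to $\chi$ in $L^r(\rho)$. By Mazur's theorem, a convex combination of finitely many of its terms is as close to $\chi$ as we wish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:Kr}]
Sufficiency follows from Corollary \ref{c:D} and Theorem \ref{t:FK}. If the stated condition fails, take $\theta$ and $Y_0$ from Lemma \ref{l:test} and fix $a\in(\theta,1)$. Repeat the recursion in the proof of Theorem \ref{t:main} with $E_k=\Gamma$ for all $k$, using Lemma \ref{l:realK} in place of Lemma \ref{l:real}. Since
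\[
 \int|1-v1_{\Gamma_0}|^p\,d\mu_n=\int|1-v|^pu_n\,d\mu_0+\sigma_n(\Gamma),
\]
we obtain a set $S\subseteq G\setminus\{0\}$ and indices $n_k\to\infty$ with $d_p(\mu_0;S)\ge a$ and $d_p(\mu_{n_k};S)<\theta+\sigma_{n_k}(\Gamma)$. As $\sigma_{n_k}(\Gamma)\to0$, (R1) fails for this $S$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dr} S.~W.~Drury, \emph{Sur les ensembles de Sidon}, C. R. Acad. Sci. Paris S\'er. A \textbf{271} (1970), 162--163.

\bibitem{FK} M.~Frank and L.~Klotz, \emph{Stability of trigonometric approximation in $L^p$ and applications to prediction theory}, arXiv:2104.13132 (2021).

\bibitem{Ka} R.~Kaufman, \emph{A functional method for linear sets}, Israel J. Math. \textbf{5} (1967), 185--187.

\bibitem{Mo} G.~M.~Molchan, \emph{Stability in a problem of linear prediction of stationary processes} (Russian), Izv. Vyssh. Uchebn. Zaved. Mat. (1982), no.~1, 42--52.

\bibitem{Mu} B.~Muckenhoupt, \emph{Weighted norm inequalities for the Hardy maximal function}, Trans. Amer. Math. Soc. \textbf{165} (1972), 207--226.

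\bibitem{Ro} Yu.~A.~Rozanov, \emph{On the stability of solutions to linear problems for stationary processes}, Theory Probab. Appl. \textbf{9} (1964), 477--479.

\bibitem{Ru} W.~Rudin, \emph{Fourier Analysis on Groups}, Interscience, New York, 1962.

\bibitem{So} S.~Solecki, \emph{Unitary representations of the groups of measurable and continuous functions with values in the circle}, J. Funct. Anal. \textbf{267} (2014), 3105--3124.

\bibitem{SB} V.~N.~Solev and Ch.~Bulot, \emph{Prediction problems and Hunt--Muckenhoupt--Wheeden condition}, J. Math. Sci. (New York) \textbf{109} (2002), 2079--2087.

\bibitem{Va} N.~Th.~Varopoulos, \emph{Groups of continuous functions in harmonic analysis}, Acta Math. \textbf{125} (1970), 109--154.

\end{thebibliography}

\end{document}
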